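# Optimal Accuracy of the Localised Ensemble Kalman–Bucy Filter from Any Number of Randomly Observed Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman filters are often run with far fewer observations than state variables. We study the localised ensemble Kalman–Bucy filter when a fraction $p$ of the $N_x$ components is observed with noise intensity $\varepsilon$, and the observed set is redrawn at the jumps of a Poisson process of rate $\lambda$. Abedini, de Wiljes and Dubinkina obtained a mean-square error of order $\sqrt\varepsilon$ for randomised observations under a coverage hypothesis. We remove this hypothesis. For any number of observed components and any ensemble size, the largest component-wise mean-square error is at most a constant times
$$\sqrt{\frac{\varepsilon}{p}}+\frac{\log(2N_x)}{\lambda p}$$
once this quantity is small. If the second term dominates, the filter is run with an inflated observation covariance. The constant is independent of time and dimension. The bound holds with high probability over the observed sets for Lipschitz drifts with short-range interactions, and in expectation if the ensemble spread is bounded. An example shows that the last condition cannot be dropped. For $p\le1/2$, no estimator achieves a better order.

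## 1 Introduction

In weather prediction and related applications, the state of a large unstable system must be estimated from measurements of a small part of it. A fixed set of sensors may miss growing errors altogether. One remedy is to keep changing the set. Abedini, de Wiljes and Dubinkina [1] showed numerically that an ensemble Kalman–Bucy filter tracks the Lorenz-63 system from a single randomly chosen component, although it fails when only the third component is observed. In this article we determine how the accuracy depends on the number of sensors, their noise and the rate at which they are moved.

The main accuracy result of [1] is Lemma 3.9 there. It bounds the mean-square error of each component, averaged over the observed sets, by $D_t^{N_J}\sqrt\varepsilon$. Here $N_J$ is the number of observed components and $D_t^{N_J}$ is unspecified. The key hypothesis is *probabilistic coverage* [1, Assumption 3.8]. It requires that at each time, with probability $1-O(\varepsilon^{3/2+\eta})$, every component be close to an observed one and strongly correlated with it in the ensemble.

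Coverage is a condition on the output of the filter, and it is restrictive. Suppose that a row of the localisation matrix has at most $N_x-N_J$ nonzero entries. The observed set misses all of them with probability at least $\binom{N_x}{N_J}^{-1}$, so coverage fails as $\varepsilon\to0$. On a ring with localisation range $r$, it therefore forces $N_J\ge N_x-2r$. Our results hold for every $N_J\geq1$.

For complete observations, long-time accuracy of the deterministic ensemble Kalman–Bucy filter was proved in [5]. De Wiljes and Tong [6] obtained dimension-free component-wise bounds for its localised version, and we use their idea of weighted Lyapunov functions. Fixed partial observations are treated in [11] for dissipative systems and inflated filters, and in [4] for linear models. Random sensor selection has been studied for the exact Kalman filter [7, 13], and Poisson sampling times for ensemble filters in [12], in each case for linear signals.

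That fast switching reproduces an averaged system is a classical principle. See [10] for linear equations and [2] for nudging with a moving observation window. The difficulty here is that the gain depends on the ensemble. It grows while a component is unobserved, and it can then amplify errors in the neighbouring components. These episodes must be controlled uniformly in time and dimension.

### 1.1 Main contributions

- In Section 3.1, we show that the error contracts on time intervals in which all components are observed for about equally long. No instantaneous coverage is needed.
- In Section 3.2, we prove the upper bound for Poisson switching (Theorem 3.8). We also weaken the diagonal dominance assumed in [1], and we do not require the localisation to dominate the interactions of the drift.
- In Section 3.3, we prove a matching lower bound for all estimators and all admissible drifts. We also give an example in which the filter is accurate with high probability while its expected error diverges.
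- In Section 4, we determine, up to constants, how many components must be observed to reach a given accuracy.

## 2 Mathematical background

A *schedule* is a right-continuous, piecewise constant map $t\mapsto J(t)\subset\{1,\dots,N_x\}$ with $|J(t)|=N_J\geq 1$. Put $p=N_J/N_x$, and let $\Pi_t$ be the coordinate projection onto $J(t)$. The signal and the observations satisfy
$$dX_t=f(X_t)\,dt+\sqrt2\,dW_t,\qquad dY_t=\Pi_t\big(X_t\,dt+R^{1/2}dB_t\big),\tag{2.1}$$
where $W,B$ are independent standard Wiener processes in $\mathbb R^{N_x}$, independent of the initial data. We write $R=\varepsilon\Omega^{-1}$.

The localised ensemble Kalman–Bucy filter (*l*-EnKBF) has $M\ge2$ members, which evolve by
$$dX^{(l)}_t=f(X^{(l)}_t)\,dt+P_t^\dagger(X^{(l)}_t-\overline X_t)\,dt-\frac1{2\hat\varepsilon}P^L_t\Omega\Pi_t\big(X^{(l)}_tdt+\overline X_t\,dt-2\,dY_t\big).\tag{2.2}$$
Here $\overline X_t$ is the ensemble mean and $P_t$ is the sample covariance, normalised by $M-1$. The matrix $P_t^\dagger$ is diagonal with entries $1/[P_t]_{kk}$, and $[P^L_t]_{kj}=\phi_{kj}[P_t]_{kj}$. The localisation matrix $\phi$ is symmetric, with entries in $[0,1]$ and unit diagonal. We set
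$$C_\phi=\max_k\sum_j\phi_{kj},\qquad \|P\|_{\max}=\max_kP_{kk}.$$
For $\hat\varepsilon=\varepsilon$, (2.2) is exactly the filter of [1]. We also allow $\hat\varepsilon>\varepsilon$, which inflates the observation covariance used in the gain.

## 3 Bounds on the signal-tracking error

Throughout, $\mathbb E$ averages over the initial data and the noises with the schedule held fixed. We study
$$e_t=X_t-\overline X_t,\qquad m(t)=\max_k\mathbb E[e_t]_k^2 .$$
The first two assumptions are those of [1, 6].

**Assumption 3.1 (Observation noise).** The matrix $\Omega$ is diagonal, with entries $0<\omega_{\min}\le\omega_j\le\omega_{\max}$.

**Assumption 3.2 (Short-range interactions).** There is a symmetric nonnegative matrix $\mathcal F$, with row sums at most $C_{\mathcal F}$, such that $|f_k(x)-f_k(x')|\le\sum_j\mathcal F_{kj}|x_j-x_j'|$ for all $k,x,x'$.

To isolate a single component, we need weights that are compatible with the localisation.

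**Assumption 3.3 (Localisation weights).** There is $\rho>0$ such that, for each $i$, some probability vector $v=v^{(i)}$ satisfies $v_i\ge\rho$ and
$$\sum_{k,j}v_k\phi_{kj}x_kx_j\ge\rho\sum_kv_kx_k^2\qquad\text{for all }x\in\mathbb R^{N_x}.$$

This holds for diagonally dominant $\phi$. It also holds for uniformly positive definite $\phi$ of any fixed range on a lattice (Appendix 6.1). Finally, the initial ensemble must be nondegenerate, but it need not be accurate.

**Assumption 3.4 (Initial data).** For all $k$, $0<[P_0]_{kk}\le b$ almost surely and $\mathbb E[e_0]_k^2\le b$.

Unless stated otherwise, all constants depend only on $\omega_{\min},\omega_{\max},C_{\mathcal F},C_\phi,\rho$ and $b$. The positive constants $c,C$ may change from line to line.

### 3.1 Fixed schedules

Define $s>0$ by $\hat\varepsilon=ps^2$. It will be both the size of the mean-square error and the relaxation time of the filter. In this subsection and in Appendices 6.2–6.5 we use *rescaled variables*: $e(t)$, $P(t)$ and $J(t)$ stand for $s^{-1/2}e_{st}$, $s^{-1}P_{st}$ and $J(st)$, and $m$ is rescaled accordingly. Set
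$$\chi_j(t)=p^{-1}\mathbf 1\{j\in J(t)\},\qquad\text{so that}\qquad\sum_j\chi_j=N_x .$$
Let $\Delta_k\in\mathbb R^M$ collect the ensemble anomalies in component $k$, normalised so that $P_{kj}=\langle\Delta_k,\Delta_j\rangle$. With rescaled Wiener processes and $\gamma=(\varepsilon/\hat\varepsilon)^{1/2}\le1$, equations (2.1) and (2.2) give
$$de_k=h_k\,dt-\sum_j\phi_{kj}\omega_j\chi_jP_{kj}e_j\,dt+\sqrt2\,dW_k-\gamma\sum_j\phi_{kj}\sqrt{\omega_j\chi_j}\,P_{kj}\,dB_j,\tag{3.1}$$
$$\dot\Delta_k=g_k+\frac{\Delta_k}{P_{kk}}-\frac12\sum_j\phi_{kj}\omega_j\chi_jP_{kj}\Delta_j .\tag{3.2}$$
The contributions of $f$ satisfy
$$|h_k|\le s\sum_j\mathcal F_{kj}\big(|e_j|+\sqrt{P_{jj}}\big),\qquad|g_k|\le s\sum_j\mathcal F_{kj}\sqrt{P_{jj}}.\tag{3.3}$$
These bounds and global well-posedness are verified in Appendix 6.2.

Replacing every $\chi_j$ by $1$ would give a fully observed filter. We therefore call the interval $I_n=[n,n+1]$ *balanced* if
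$$\Big|\int_n^t(\chi_j-1)\Big|\le\delta\qquad\text{for all }j\text{ and all }t\in I_n,$$
where $\delta\le1/2$ is fixed below. Write $U(t)=2+\|P(t)\|_{\max}$.

**Lemma 3.5 (Covariance bounds).** *Let Assumptions 3.1, 3.2 and 3.4 hold. There are $K\geq1$ and $\kappa>0$, independent of $\delta$, such that the following hold for all $s$ below a positive constant.*

1. *$U(t)\le3^{t-u}U(u)$ for $t\ge u$.*
2. *If $I_n$ is balanced, then $U(n+1)\le(K+U(n))/2$. If also $U(n)\le(b+2)/s$, then $U(n+1)\le K$.*
3. *Call $I_n$ **good** if $I_{n-1}$ and $I_n$ are balanced and $U(n-1)\le2K$ almost surely. On a good interval, $\kappa\le P_{kk}\le18K$ for all $k$.*

We measure the error by
$$V^{(i)}=\sum_kv_k^{(i)}\omega_k\,\mathbb Ee_k^2,\qquad V=\max_iV^{(i)},$$
so that $\rho\,\omega_{\min}m\le V\le\omega_{\max}m$.

**Lemma 3.6 (Contraction).** *Let Assumptions 3.1–3.4 hold. There are $\delta,c_1,C>0$ and $s_0\in(0,1/3]$ such that, for $s\le s_0$ and every good interval $I_n$,*
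$$\sup_{I_n}m\le C(1+m(n)),\qquad V(n+1)\le \mathrm e^{-2c_1}V(n)+C .$$

The proofs are in Appendices 6.2 and 6.3.

### 3.2 Randomised schedules

We return to the original variables and use the Poisson schedule of [1, Section 4.1]. At time $0$, and at each jump of a Poisson process of rate $\lambda$, a set of $N_J$ components is drawn uniformly and independently of everything else. We write $\mathbb P_J$ and $\mathbb E_J$ for probability and expectation over the schedule.

Such a schedule leaves components unobserved for arbitrarily long periods. One part of our theorem needs the spread to stay bounded during these periods.

**Assumption 3.7 (Bounded spread).** Almost surely, $\|P_t\|_{\max}\le b$ for all $t$.

For a suitable $b$, this holds if the ensemble stays in a ball, which is the setting of [1, Assumption 3.4]. It can also be checked from the drift alone. For example, it holds for the Lorenz-63 and Lorenz-96 models with coupling terms cut off outside a box (Appendix 6.1).

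**Theorem 3.8 (Accuracy without coverage).** *Let Assumptions 3.1–3.4 hold. There are constants $s_0,c,C,C_0>0$ with the following property. Let $1\le N_J\le N_x$ and $M\ge2$, and suppose that*
$$\max\Big\{\sqrt{\frac\varepsilon p},\ \frac{C_0\log(2N_x)}{\lambda p}\Big\}\le s\le s_0 .\tag{3.4}$$
*Run the l-EnKBF with $\hat\varepsilon=ps^2$, and put $t_\star=CN_x\,s\log^4(1/s)$.*

1. *For every $t\ge t_\star$,*
$$\mathbb P_J\Big(\max_k\mathbb E[e_t]_k^2\le Cs\Big)\ge1-\mathrm e^{-c\lambda ps}.$$
2. *If Assumption 3.7 holds, then*
$$\sup_{t\ge t_\star}\ \mathbb E_J\Big[\max_k\mathbb E[e_t]_k^2\Big]\le Cs .$$
3. *Without Assumption 3.7, the bound in part 2 holds on any finite interval $[t_\star,T]$ once $\lambda$ is large enough, depending on $T$ and the other parameters.*

The proof is in Appendices 6.4 and 6.5. Table 3.1 lists the two regimes obtained from the smallest admissible $s$.

| Switching rate | $\hat\varepsilon$ | Order of the error |
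|---|---|---|
| $\lambda\sqrt{\varepsilon p}\ge C_0\log(2N_x)$ | $\varepsilon$ | $\sqrt{\varepsilon/p}$ |
| $\lambda\sqrt{\varepsilon p}< C_0\log(2N_x)$ | $C_0^2\log^2(2N_x)/(\lambda^2p)$ | $\log(2N_x)/(\lambda p)$ |

*Table 3.1: The noise-limited and the switching-limited regime.*

The first row concerns the unmodified filter. It replaces the factor $D_t^{N_J}$ of [1, Lemma 3.9] by $C\sqrt{N_x/N_J}$. It also replaces the Markov estimate there by an exponential one that covers all components at once.

In that lemma the observed set is redrawn at every instant. We interpret this as the limit $\lambda\to\infty$, which part 3 covers without Assumption 3.7. For fixed $N_x$, the burn-in time $t_\star$ tends to zero with $s$. The bounds therefore apply after any fixed $t_0>0$ when $s$ is small.

### 3.3 Sharpness

An *estimator* $\widehat X_t$ is any measurable function of the schedule, the initial ensemble and $(Y_u)_{u\le t}$. Put $\widehat m(t)=\max_k\mathbb E[X_t-\widehat X_t]_k^2$.

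**Theorem 3.9 (Lower bounds).** *Let Assumptions 3.1 and 3.2 hold. There is $c>0$ such that every estimator satisfies the following for all $t>0$.*

1. *For every schedule, $\widehat m(t)\ge c\min\{1,t,\sqrt{\varepsilon/p}\}$.*
2. *For the Poisson schedule with $p\le1/2$,*
$$\mathbb P_J\Big(\widehat m(t)\ge c\min\Big\{1,t,\frac{\log(2N_x)}{\lambda p}\Big\}\Big)\ge\frac16 .$$

The proof, in Appendix 6.6, uses the change-of-measure method of Bobrovsky and Zakai [3].

Take $p\le1/2$ and the smallest $s$ in (3.4). Under the hypotheses of Theorem 3.8(2), the two theorems give
$$cs\le\inf_{\widehat X_t}\mathbb E_J\widehat m(t)\le\mathbb E_Jm(t)\le Cs\qquad(t\ge t_\star).$$
Thus even a two-member *l*-EnKBF is optimal for this risk up to a dimension-free factor. The switching rate in the first row of Table 3.1 is also necessary for the order $\sqrt{\varepsilon/p}$, including its logarithm.

The next example shows that Assumption 3.7 cannot be omitted from part 2.

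**Proposition 3.10 (Divergence in expectation).** *Let $f(x)=x$, $\Omega=I$ and $M=2$, and let $\phi$ be tridiagonal with off-diagonal entries $1/4$. Let $[X_0]_k=1$ and $[X_0^{(1)}]_k=-[X_0^{(2)}]_k=(-1)^k/\sqrt2$. If $0<\lambda<\frac38(N_x-N_J-2)$, then for every $\hat\varepsilon\geq\varepsilon$ the quantity $\max_k\mathbb E_J\mathbb E[e_t]_k^2$ grows at least exponentially in $t$.*

This example satisfies Assumptions 3.1–3.4 uniformly in $N_x$. For $p=1/2$, fixed $s$ and large $N_x$, its condition on $\lambda$ is compatible with (3.4). The divergence comes from rare long pauses in the switching, after which errors are amplified from neighbour to neighbour (Appendix 6.7). A different mechanism of ensemble filter divergence is given in [9].

## 4 Choice of the number of components $N_J$

In [1], $N_J$ is selected by a bandit algorithm whose reward measures coverage. If the goal is a prescribed mean-square error $\tau$, the required order is explicit. Set
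$$N^\star=N_x\max\Big\{\frac{\varepsilon}{\tau^2},\ \frac{\log(2N_x)}{\lambda\tau}\Big\}.$$

**Corollary 4.1.** *Let Assumptions 3.1–3.4 and 3.7 hold. There are $\tau_0,c',C'>0$ such that the following hold for $\tau\le\tau_0$.*

1. *If $N_J\ge C'N^\star$, the l-EnKBF with a suitable $\hat\varepsilon$ satisfies $\mathbb E_Jm(t)\le\tau$ for all large $t$.*
2. *If $N_J\le\min\{c'N^\star,N_x/2\}$, every estimator satisfies $\mathbb E_J\widehat m(t)>\tau$ for all $t\ge1$.*

The first claim is Theorem 3.8 with $s=\tau/C$. The second follows from Theorem 3.9.

The logarithm is the cost of drawing the sets independently. Suppose instead that the components are visited cyclically, $N_J$ at a time, with time step $1/\lambda$. In $r$ steps, the number of visits to any component differs from $rp$ by at most one. Every rescaled interval is therefore balanced once $\lambda ps\ge3/\delta$. For $\sqrt{\varepsilon/p}\le s\le s_0$, the proof of Theorem 3.8(1), with all $D_n=0$, then gives $m(t)\le Cs$ for all $t\geq t_\star$.

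## 5 Outlook

Our analysis requires a globally Lipschitz drift, so it covers the Lorenz models only after a cut-off. The burn-in time grows linearly with $N_x$, and we do not claim that this is optimal. The lower bounds rely on model noise in every component. Without such noise, fewer observations may suffice, and the link with the number of positive Lyapunov exponents observed in [1] remains to be explained.

## 6 Appendix

We abbreviate $N=N_x$ and write $\mathbf u_i$ for the $i$-th coordinate vector.

### 6.1 Examples for Assumptions 3.3 and 3.7

*Diagonally dominant localisation.* Suppose that $\Phi=\phi-I$ has row sums at most $q<1$. The vector $v=\sum_{n\ge0}\Phi^n\mathbf u_i$ satisfies $v_i\ge1$, $\sum_kv_k\le(1-q)^{-1}$ and $\Phi v\le v$. Hence
$$\sum_{k,j}v_k\Phi_{kj}|x_kx_j|\le\frac12\sum_{k,j}v_k\Phi_{kj}(x_k^2+x_j^2)\le\frac{1+q}2\sum_kv_kx_k^2 .$$
Normalising $v$ gives Assumption 3.3 with $\rho=(1-q)/2$; compare [6, Lemma C.1].

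*Positive definite localisation.* Suppose that $\phi\succeq\rho_0I$ with $\rho_0>0$, and that $\phi_{kj}=0$ for $\mathbf d(k,j)>r$. Here $\mathbf d$ is a metric whose balls grow at most polynomially, uniformly in $N$. Take $v_k\propto\mathrm e^{-2\alpha\mathbf d(i,k)}$ and $y_k=\sqrt{v_k}\,x_k$. Then
$$\sum_{k,j}v_k\phi_{kj}x_kx_j=\sum_{k,j}\phi_{kj}\sqrt{v_k/v_j}\,y_ky_j\ge\big(\rho_0-C_\phi(\mathrm e^{\alpha r}-1)\big)|y|^2 .$$
For small $\alpha>0$ the right side is at least $\rho_0|y|^2/2$. Polynomial growth bounds $v_i$ below, independently of $N$.

*Bounded spread.* Suppose that $f_k(x)=-r_kx_k+\tilde f_k(x)$, with $r_k\ge r_0>0$ and $|\tilde f_k|\le L$. The observation term in (2.2) can only decrease $P_{kk}$, as (6.1) below shows. In the original variables,
$$\dot P_{kk}\le2-2r_0P_{kk}+2\sqrt2L\sqrt{P_{kk}}\le2+2L^2/r_0-r_0P_{kk}.$$
So Assumption 3.7 holds once $b\ge2/r_0+2L^2/r_0^2$. Both Lorenz models have this form, and satisfy Assumption 3.2, when the variables in their coupling terms are clipped to a bounded interval.

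### 6.2 Proof of the covariance bounds

We first verify (3.3). The term $h_k$ is the rescaled version of $M^{-1}\sum_l(f_k(X)-f_k(X^{(l)}))$. Its bound follows from Assumption 3.2 and the Cauchy–Schwarz inequality. The term $g_k$ is the rescaled and centred version of the vector $(M-1)^{-1/2}(f_k(X^{(l)})-f_k(\overline X))_l$. Centring does not increase the Euclidean norm, so its bound follows from the triangle inequality.

By (3.2),
$$\dot P_{kk}=2+2\langle g_k,\Delta_k\rangle-\sum_j\phi_{kj}\omega_j\chi_jP_{kj}^2.\tag{6.1}$$
Put $\psi_k=\sum_j\phi_{kj}\chi_j$. Since $P_{kj}^2\le P_{kk}P_{jj}$,
$$\dot P_{kk}\le2+2sC_{\mathcal F}\|P\|_{\max}-\omega_{\min}\chi_kP_{kk}^2,\tag{6.2}$$
$$\dot P_{kk}\ge2-2sC_{\mathcal F}\sqrt{\|P\|_{\max}P_{kk}}-\omega_{\max}\|P\|_{\max}\psi_kP_{kk}.\tag{6.3}$$

The coefficients of (2.2) are locally Lipschitz while all $P_{kk}>0$. On bounded time intervals, (6.2) bounds $P$ deterministically, and (6.3) keeps each $P_{kk}$ away from zero. Equation (3.1) then has linear growth, so a unique global solution exists. Since $\chi_j\le1/p$, Grönwall's inequality also gives
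$$\sup_{\text{schedules}}\ \sup_{t\le T}m(t)<\infty\qquad\text{for every }T.\tag{6.4}$$

We shall use a Riccati comparison repeatedly. If $y>0$ and $\dot y\le A-\omega_{\min}\chi_ky^2$ on $[u,t]$, with $A\geq0$, then
$$y(t)\le A(t-u)+\Big(\omega_{\min}\int_u^t\chi_k\Big)^{-1}.\tag{6.5}$$
Indeed, $A(t-u)+\big(y(u)^{-1}+\omega_{\min}\int_u^t\chi_k\big)^{-1}$ is a supersolution.

*Proof of Lemma 3.5.* Set $K_0=4+2/\omega_{\min}$ and $K=2K_0+6C_{\mathcal F}(b+2)$. Assume that $36KC_{\mathcal F}s\le1$. Then (6.2) gives $\dot P_{kk}\le U$, which proves part 1.

On a balanced interval, $\int_{I_n}\chi_k\ge1/2$. Part 1 and (6.5) yield $U(n+1)\le K_0+6C_{\mathcal F}sU(n)$, which proves part 2.

If $I_n$ is good, then $U\le18K$ on $[n-1,n+1]$. There, (6.3) gives $\dot P_{kk}\ge1-18K\omega_{\max}\psi_kP_{kk}$, and $\int_{n-1}^{n+1}\psi_k\le3C_\phi$. Integrating over $[t-1,t]$ for $t\in I_n$ proves part 3 with $\kappa=\exp(-54K\omega_{\max}C_\phi)$. ∎

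### 6.3 Proof of the error bounds for a fixed schedule

Put $b_1=9(b+2)$ and $a=2+2C_{\mathcal F}b_1$. Define the *envelope* $Q_k$ by
$$\dot y_k=a-\omega_{\min}\chi_ky_k^2,\qquad y_k(0)=b_1/s,\qquad Q_k=1+\min\{y_k,b_1/s\}.\tag{6.6}$$
It depends only on the schedule. If $\|P\|_{\max}\le b_1/s$ on $[0,T]$, then (6.2) gives $P_{kk}\le Q_k$ on $[0,T]$.

**Lemma 6.1 (Short-time growth).** *Let $s\le1$. Let $(Q_k)$ be either the envelope or a common constant $Q\ge1$, and suppose that $P_{kk}\le Q_k$ almost surely on $[u,t]$ for all $k$. Put*
$$\mu=1+\max_k\big(\mathbb Ee_k^2/Q_k\big)^{1/2}.$$
*There is a constant $\eta\in(0,1)$ such that $\sup_{[u,t]}\mu\le2\mu(u)$ whenever $t-u\le\eta$ and $\max_j\int_u^t\chi_jQ_j\le\eta$.*

*Proof.* Let $\bar\mu=\sup_{[u,t]}\mu$, which is finite by (6.4). In both cases, almost everywhere,
$$|\dot Q_k|/Q_k\le a+\omega_{\min}\chi_kQ_k,\qquad s\sqrt{Q_j/Q_k}\le\sqrt{1+b_1},\qquad|P_{kj}|\le\sqrt{Q_kQ_j}.$$
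By (3.1) and (3.3), the drift of $e_k/\sqrt{Q_k}$ has $L^2$ norm at most $C\bar\mu\,(1+\sum_j\phi_{kj}\chi_jQ_j)$. Its quadratic variation grows at rate at most $C(1+\sum_j\phi_{kj}\chi_jQ_j)$. Minkowski's inequality and the Itô isometry give
$$\bar\mu\le\mu(u)+C\eta\bar\mu+C\sqrt\eta\le\mu(u)+C\sqrt\eta\,\bar\mu .$$
Choose $\eta$ so that $C\sqrt\eta\le1/2$. ∎

**Lemma 6.2 (Initial layer).** *If $s\le1/3$ and $\|P\|_{\max}\le b_1/s$ almost surely on $[0,T]$, then $m(T)\le\exp\big(CN(T+\log(1/s))\big)$.*

*Proof.* Since $y^2/(1+y)\ge y-1$,
$$\frac d{dt}\log(1+y_j)\le a-\omega_{\min}\chi_j(y_j-1).$$
Integrate, sum over $j$ and use $\sum_j\chi_j=N$. This gives
$$\int_0^T\Big(1+\sum_j\chi_jQ_j\Big)\le CN(T+\log(1/s)).$$
Cut $[0,T]$ whenever this integral increases by $\eta$, and apply Lemma 6.1 on each piece. The claim follows from $\mu(0)\le2$ and $m\le(1+b_1/s)\mu^2$. ∎

*Proof of Lemma 3.6.* Take $\delta\le\eta/(72K)$. For $[u,t]\subset I_n$ we have $\int_u^t\chi_j\le t-u+2\delta$. So Lemma 6.1 applies, with $Q=18K$, on pieces of length $\eta/(36K)$. It follows that
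$$\bar m:=1+\sup_{I_n}m\le C(1+m(n)).$$
Here and in the rest of this proof, $C$ is independent of $\delta$.

Let $G_{kj}=\mathbb E[P_{kj}e_ke_j]$. Itô's formula gives, with $v=v^{(i)}$,
$$\dot V^{(i)}\le Cs\bar m+C\sum_kv_k(1+\psi_k)-2\sum_{k,j}v_k\phi_{kj}\omega_k\omega_j\chi_jG_{kj}.\tag{6.7}$$
We split $\chi_j=1+(\chi_j-1)$. For the first part, apply Assumption 3.3 to $x_k=\omega_ke_k[\Delta_k]_l$ and sum over $l$. Since $P_{kk}\ge\kappa$,
$$2\sum_{k,j}v_k\phi_{kj}\omega_k\omega_jG_{kj}\ge c_2V^{(i)},\qquad c_2=2\rho\kappa\omega_{\min}.$$

For the second part, we bound the variation of $G_{kj}$. Lemma 3.5(3) and (3.2) give $|\dot P_{kj}|\le C(1+\psi_k+\psi_j)$. The covariation rate of $e_k$ and $e_j$ obeys the same bound. The drift of $e_k$ has $L^2$ norm at most $C(1+\psi_k)\bar m^{1/2}$. The stochastic integrals in $d(P_{kj}e_ke_j)$ are martingales, because $P$ is bounded and (6.4) holds. Hence $G_{kj}$ is absolutely continuous, and
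$$|G_{kj}|\le C\bar m,\qquad\int_{I_n}|\dot G_{kj}|\le C\bar m\int_{I_n}(1+\psi_k+\psi_j)\le C\bar m .$$
Since $I_n$ is balanced, integration by parts yields
$$\Big|\int_{I_n}\mathrm e^{-c_2(n+1-t)}(\chi_j-1)G_{kj}\,dt\Big|\le C\delta\bar m .$$

Now integrate (6.7), use $\sum_{k,j}v_k\phi_{kj}\le C_\phi$, and maximise over $i$. We obtain
$$V(n+1)\le\mathrm e^{-c_2}V(n)+C(s+\delta)(1+V(n))+C .$$
For small $\delta$ and $s_0$, the claim follows with $c_1=c_2/4$. ∎

### 6.4 Fluctuations of the Poisson schedule

Put $\Lambda=\lambda ps$, so that $\Lambda\ge C_0\log(2N)$ by (3.4). In rescaled time the switching rate is $\nu=\Lambda/p$. Let $(\mathcal G_t)$ be the filtration generated by the switching times and the observed sets. We use Ville's inequality: a nonnegative supermartingale started at $1$ reaches level $x$ with probability at most $1/x$.

**Lemma 6.3.** *Let $\mathcal S$ be a family of observed sets with probability $\varpi>0$ under the uniform law. Let $T$ be a finite stopping time, $0<\alpha\le1$ and $x>0$. Then*
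$$\mathbb P_J\Big(\exists\,t\ge T:\ \Big|\int_T^t\big(\varpi^{-1}\mathbf 1_{\mathcal S}(J)-1\big)\Big|\ge\alpha(t-T)+x\ \Big|\ \mathcal G_T\Big)\le4\,\mathrm e^{-\nu\varpi\alpha x/8}.$$

*Proof.* Put $u=\pm\frac\alpha8(\mathbf 1_{\mathcal S}-\varpi)-\frac{\alpha^2}8\varpi$ and $w=1/(1-u)$. Then $|u|\le1/4$ and $4/5\le w\le4/3$. Under the uniform law, $u$ has mean $-\alpha^2\varpi/8$ and second moment at most $\alpha^2\varpi/32$. Since $w\le1+u+2u^2$, the mean $\bar w$ is at most $1$.

The generator of $J$ maps $w$ to $\nu(\bar w-w)$, and $\nu(\bar w-w)+\nu uw=\nu(\bar w-1)\le0$. Thus $w(J(t))\exp\big(\nu\int_T^tu(J)\big)$ is a supermartingale. Apply Ville's inequality for each sign. ∎

We now introduce three quantities that measure departures from the averaged dynamics.

*Unbalanced intervals.* Let $\iota_n$ be the indicator that $I_n$ is not balanced.

*Large gains.* For $r\ge0$ put
$$\ell_r=(r+1)^4,\qquad x_r=2^rK_2,\qquad z_r=\frac2{\omega_{\min}x_r}.$$
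Fix the constant $K_2\geq1$ so that $1+2a\ell_r\le x_r/2$ and $z_r\le1/6$ for all $r$. With the envelope (6.6), define
$$\beta(t)=\max_j\chi_jQ_j\mathbf 1\{Q_j>K_2\}.$$
The envelope can exceed $x_r$ only for $r\le C\log(1/s)$. Choose an integer $n_0\le C\log^4(1/s)$ that is at least $2\log(1/s)$ and at least $\ell_r$ for all these $r$.

*Bursts of observation.* Put $\delta'=\eta/(6K_2)$. Starting from $T_0=n$, let $T_{r+1}$ be the first time $t$ at which $\max_j\int_{T_r}^t\chi_j=3\delta'$. Since the $\chi_j$ average to $1$, we have $T_{r+1}-T_r\le3\delta'$. Call this increment *short* if it is at most $\delta'$. Let $S_n$ be the number of short increments completed by time $n+1$.

Apply Lemma 6.3 to the sets containing a given $j$, and take a union bound over $j$. The choices $(\alpha,x)=(\delta/2,\delta/2)$ and $(1,\delta')$ give
$$\mathbb P_J(\iota_n=1\mid\mathcal G_n)\le\vartheta,\qquad\mathbb P_J(T_{r+1}-T_r\le\delta'\mid\mathcal G_{T_r})\le\vartheta,\qquad\vartheta:=4N\mathrm e^{-c\Lambda}.\tag{6.8}$$
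Increasing $C_0$ makes $\vartheta$ arbitrarily small, uniformly in $N$. We always assume that $\vartheta\le1/12$.

**Lemma 6.4 (Exponential moments).** *Let $\theta\ge1$, and let $C_0$ be large enough depending on $\theta$. Then*
$$\mathbb E_J\exp\Big(\theta\sum_{i=l}^n\iota_i\Big),\qquad\mathbb E_J\exp\Big(\theta\sum_{i=l}^nS_i\Big),\qquad\mathbb E_J\exp\Big(\theta\int_l^{n+1}\beta\Big)$$
*are each at most $\mathrm e^{c_1(n-l+1)}$. The first two bounds hold for $0\le l\le n$, and the third for $n_0\le l\le n$.*

*Proof.* The first bound follows from (6.8) by successive conditioning.

For the second, at most $L=\lfloor1/\delta'\rfloor$ increments completed in $I_n$ are not short. If $S_n\ge r$, then at least $r$ of the first $r+L$ increments are short. Hence
$$\mathbb P_J(S_n\ge r\mid\mathcal G_n)\le\binom{r+L}r\vartheta^r\le((L+1)\vartheta)^r.$$
Since $S_n$ is $\mathcal G_{n+1}$-measurable, successive conditioning applies again. The third bound takes four steps.

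**Step 1: decomposition by level.** We have
$$\beta\le\frac4{\omega_{\min}}\sum_r\beta_r,\qquad\beta_r=z_r^{-1}\max_j\chi_j\mathbf 1\{Q_j>x_r\}.$$
Fix $r$, and write $\ell=\ell_r$ and $z=z_r$. Consider the windows $\mathcal W_i=[i\ell,(i+1)\ell]$, and put $\Xi_i=\int_{\mathcal W_i}\beta_r$ for $i\ge1$.

If $t\in\mathcal W_i$ and $Q_j(t)>x_r$, then (6.5) and the choice of $K_2$ give $\int_{(i-1)\ell}^t\chi_j<z$. In particular, $j$ belongs to
$$A_i=\Big\{j:\int_{\mathcal W_{i-1}}\chi_j<z\Big\},$$
and $j$ is *unsaturated* at time $t$, meaning that $\int_{i\ell}^t\chi_j<z$. The integral of $\chi_j/z$ over the times at which $j$ is unsaturated is at most $1$. Therefore
$$\Xi_i\le\min\{|A_i|,\Xi_i'\},\qquad\Xi_i'=z^{-1}\int_{\mathcal W_i}\max_j\chi_j\mathbf 1\{j\text{ unsaturated}\}.\tag{6.9}$$

**Step 2: the size of $A_i$.** Let $d_0=\lceil1/p\rceil$, and fix a set $A$ of $d$ components with $1\le d\le d_0$. Since $dp\le2$, the observed set meets $A$ with probability $\varpi\ge1-\mathrm e^{-dp}\ge dp/3$.

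If $A\subset A_i$, the time in $\mathcal W_{i-1}$ during which $J$ meets $A$ is at most $dpz\le\varpi\ell/2$. Apply Lemma 6.3 with $\alpha=1/4$ and $x=\ell/4$, and sum over $A$:
$$\mathbb P_J\big(|A_i|\ge d\mid\mathcal G_{(i-1)\ell}\big)\le4\big(N\mathrm e^{-\Lambda\ell/384}\big)^d,\qquad1\le d\le d_0.\tag{6.10}$$
A single pause in the switching affects all components at once, so we use $\Xi_i'$ when $|A_i|\geq d_0$.

**Step 3: the size of $\Xi_i'$.** We claim that, for every $\theta'\ge1$,
$$\mathbb E_J\big[\mathrm e^{\theta'\Xi_i'}\mid\mathcal G_{i\ell}\big]\le\exp\big(C\theta'^2d_0\log(2N)\big).\tag{6.11}$$
Condition also on the switching times in $\mathcal W_i$. They divide the window into holding intervals numbered $0,1,2,\dots$, with lengths $t_k$ and observed sets $J_k$. The sets $J_1,J_2,\dots$ are independent and uniform. Interval $k$ contributes at most $\zeta_k=\min\{1,t_k/(pz)\}$ to $\Xi_i'$, because all components in $J_k$ are saturated after time $pz$.

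Put $d=\lceil4\theta'/p\rceil$. Let $k^*$ be the last holding interval at whose end at least $d$ components are unsaturated, with $k^*=0$ if there is none. Intervals $0$ and $k^*+1$ contribute at most $1$ each, and all later intervals together contribute at most $d$. Thus
$$\Xi_i'\le\Sigma+d+2,\qquad\Sigma=\sum_{k=1}^{k^*}\zeta_k .$$
If $k^*\ge1$, any set $A$ of $d$ components unsaturated at the end of interval $k^*$ satisfies $\sum_{k=1}^{k^*}\zeta_k|A\cap J_k|\le d$.

By [8, Theorem 4], a convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement. For a fixed set $A$ of size $d$, this gives
$$\mathbb E_J\,\mathrm e^{-\zeta_k|A\cap J_k|}\le\Big(1-\frac dN(1-\mathrm e^{-\zeta_k})\Big)^{N_J}\le\mathrm e^{-pd\zeta_k/2}\le\mathrm e^{-2\theta'\zeta_k}.$$
The partial products of $\exp\big(\zeta_k(2\theta'-|A\cap J_k|)\big)$, $k\geq1$, therefore form a supermartingale. Ville's inequality and a union bound over $A$ show that, for $x>0$, the conditional probability of $\{\Sigma\ge x\}$ is at most $(\mathrm eN)^d\mathrm e^{-2\theta'x}$. The left side of (6.11) is consequently at most $\mathrm e^{\theta'(d+2)}\big(1+(\mathrm eN)^d\big)$. Since $d\le5\theta'd_0$, the claim follows.

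**Step 4: summation.** Let $\theta_0=\max\{1,4\theta/\omega_{\min}\}$ and $\theta_r=4(r+1)^2\theta_0$, so that $\theta_r^2=16\theta_0^2\ell$. In (6.9), use the first bound when $|A_i|<d_0$ and the second otherwise. Since $A_i$ is $\mathcal G_{i\ell}$-measurable, (6.10) and (6.11) give
$$\mathbb E_J\big[\mathrm e^{\theta_r\Xi_i}\mid\mathcal G_{(i-1)\ell}\big]\le1+4\sum_{d=1}^{d_0}\Big(N\exp\big(C\theta_0^2\ell\log(2N)-\Lambda\ell/384\big)\Big)^d .$$
For large $C_0$ this is at most $\mathrm e^{c_1}$, uniformly in $r$ and $N$.

The interval $[l,n+1]$ is covered by at most $n-l+1$ windows, all with $i\ge1$ because $l\ge n_0$. Successive conditioning over the even windows gives
$$\mathbb E_J\exp\Big(\theta_r\sum_{i\text{ even}}\Xi_i\Big)\le\mathrm e^{c_1(n-l+1)},$$
and the same holds for the odd windows. Finally, $2\sum_r\theta_0/\theta_r<1$. Hölder's inequality over the levels and the two parities completes the proof. ∎

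### 6.5 Proof of the accuracy for randomised schedules

*Proof of Theorem 3.8.* In rescaled variables, we must bound $m(t)$ by a constant for $t\ge CN\log^4(1/s)$.

**Part 1.** Extend the schedule to a stationary process on $\mathbb R$. Consider the recursion
$$D_{n+1}=\begin{cases}D_n/2,&I_n\text{ balanced},\\3D_n+2,&\text{otherwise.}\end{cases}$$
Start it from $0$ at time $-r$. By (6.8), $\mathbb E_JD_{n+1}\le\frac34\mathbb E_JD_n+2\vartheta$. As $r\to\infty$, the solutions increase to a stationary solution with $\mathbb E_JD_n\le8\vartheta$.

Suppose that $I_0$ is balanced. Lemma 3.5 gives $U(1)\le K$, and then by induction
$$U(n)\le K(1+D_n)\qquad(n\ge1).$$
For $n\ge2$ there are two cases.

- If $D_{n+1}\le1/4$, then $I_{n-1}$ and $I_n$ are balanced and $D_{n-1}\le1$. So $I_n$ is good, and Lemma 3.6 applies.
- If $D_{n+1}>1/4$, then $1+D_n\le6D_{n+1}$, so $U\le Q:=18KD_{n+1}$ on $I_n$. Since $\chi_j\le1/p$, Lemma 6.1 applies on $\lceil Q/(p\eta)\rceil$ equal pieces. This gives $\sup_{I_n}m\le\mathrm e^{CD_{n+1}/p}(1+m(n))$.

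Put $\Gamma_n=C_1D_{n+1}/p$, with a large constant $C_1$. In both cases,
$$V(n+1)\le\mathrm e^{-2c_1+\Gamma_n}(V(n)+C),\qquad\sup_{I_n}m\le C\mathrm e^{\Gamma_n}(1+V(n)).$$
Iterating, we find for $t\in I_n$ that
$$m(t)\le C\sum_{l=2}^n\big(1+\mathbf 1_{\{l=2\}}V(2)\big)\exp\Big(-2c_1(n-l)+\sum_{i=l}^n\Gamma_i\Big).\tag{6.12}$$

The sequence $(\Gamma_n)$ is stationary and nonnegative. The maximal ergodic inequality therefore gives
$$\mathbb P_J\Big(\sup_{l\le n}\frac1{n-l+1}\sum_{i=l}^n\Gamma_i>c_1\Big)\le\frac{\mathbb E_J\Gamma_0}{c_1}\le CN\vartheta ,$$
where we used $1/p\le N$. Outside this event, (6.12) yields $m(t)\le C+C\mathrm e^{-c_1n}V(2)$.

By Lemma 3.5(1), $U\le b_1/s$ on $[0,2]$. Lemma 6.2 then gives $V(2)\le\exp(CN\log(1/s))$. Hence $m(t)\le C$ in the required range of $t$. The total exceptional probability is at most $\vartheta+CN\vartheta$. For large $C_0$, this is at most $\mathrm e^{-c\Lambda}$ after decreasing $c$.

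**Part 2.** Now $\|P\|_{\max}\le b/s$ at all times, so the envelope always dominates the variances. Define $\mu$ from the envelope as in Lemma 6.1, and put $Q^*=\max_kQ_k$.

Cut $I_n$ at the times $T_r$ of Appendix 6.4, and also whenever $\int\beta$ increases by $\eta/2$. Each piece has length at most $3\delta'\le\eta$, and on it
$$\int\chi_jQ_j\le3\delta'K_2+\eta/2=\eta\qquad\text{for all }j.$$
There are at most $1+1/\delta'+S_n+2\eta^{-1}\int_{I_n}\beta$ pieces. By Lemma 6.1,
$$\sup_{I_n}\mu\le\exp\Big(C\Big(1+S_n+\int_{I_n}\beta\Big)\Big)\mu(n).\tag{6.13}$$

Let $\tilde V_n=V(n)$ if $I_{n-1}$ is balanced, and $\tilde V_n=\mu(n)^2$ otherwise. In the first case, (6.5) gives $Q^*(n)\le C$. So in both cases $c\mu(n)^2\le1+\tilde V_n\le C\mu(n)^2$. With a large constant $C_1$, redefine
$$\Gamma_n=C_1\Big(\iota_{n-2}+\iota_{n-1}+\iota_n+S_n+\int_{I_n}\beta\Big).$$
If the three indicators vanish, $I_n$ is good by Lemma 3.5(2), and we use Lemma 3.6. Otherwise we use (6.13). Either way,
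$$\tilde V_{n+1}\le\mathrm e^{-2c_1+\Gamma_n}(\tilde V_n+C).$$
For $t\in I_n$, (6.13) also gives $m(t)\le CQ^*(t)\mathrm e^{\Gamma_n}(1+\tilde V_n)$. Iterating from $n_0$,
$$m(t)\le CQ^*(t)\sum_{l=n_0}^n\big(1+\mathbf 1_{\{l=n_0\}}\tilde V_{n_0}\big)\exp\Big(-2c_1(n-l)+\sum_{i=l}^n\Gamma_i\Big).\tag{6.14}$$

We estimate the three random factors in turn.

- Lemma 6.2 gives $\tilde V_{n_0}\le\exp(CN\log^4(1/s))$ almost surely.
- Lemma 6.4 with $\theta=10C_1$, and Hölder's inequality over the five terms of $\Gamma_i$, give $\mathbb E_J\exp\big(2\sum_{i=l}^n\Gamma_i\big)\le\mathrm e^{c_1(n-l+1)}$.
- If $I_{n-r}$ is balanced for some $1\le r\le n$, then $Q^*(t)\le Cr$ by (6.5). In any case, $Q^*(t)\le C/s$. Since $n\ge2\log(1/s)$, (6.8) gives
$$\mathbb E_JQ^*(t)^2\le C\sum_{r\ge1}r^2\vartheta^{r-1}+Cs^{-2}\vartheta^n\le C .$$

The Cauchy–Schwarz inequality in (6.14) now yields
$$\mathbb E_Jm(t)\le C+\exp\big(CN\log^4(1/s)-c_1(n-n_0)\big),$$
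which is bounded in the required range of $t$.

**Part 3.** By (6.4), $m$ is bounded on any finite time interval by a constant $C_T$ that does not depend on the schedule or on $\lambda$. Part 1 gives $\mathbb E_Jm(t)\le C+C_T\mathrm e^{-c\Lambda}$. The last term is at most $1$ for large $\lambda$. ∎

### 6.6 Proof of the lower bounds

*Proof of Theorem 3.9.* We use the original variables. Fix a schedule, a component $i$ and $0<\ell\le\min\{1,t\}$. Let $L_i$ be the time for which $i$ is observed during $[t-\ell,t]$, and put $\xi=[X_t-\widehat X_t]_i$. We first show that
$$\mathbb E\xi^2\ge\frac1{\mathcal I},\qquad\mathcal I=\frac{(1+C_{\mathcal F})^2}{2\ell}+\frac{\omega_{\max}L_i}\varepsilon .\tag{6.15}$$
We may assume that $\mathbb E\xi^2<\infty$. Let $w(u)=(u-t+\ell)_+/\ell$ for $u\le t$, and let $X_u'=X_u+\theta w(u)\mathbf u_i$ with $\theta>0$. The pair $(X',Y)$ solves (2.1) with the noises
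$$dW'=dW+\frac{\theta\dot w\,\mathbf u_i+f(X)-f(X')}{\sqrt2}\,du,\qquad dB'=dB-\theta wR^{-1/2}\Pi_u\mathbf u_i\,du .$$
Symmetry of $\mathcal F$ gives $|f(X)-f(X')|\le C_{\mathcal F}\theta w$. The squared norms of the two added drifts therefore have total integral at most $\theta^2\mathcal I$.

By Girsanov's theorem, there is a density $Z$ under which $(W',B')$ is a Wiener process independent of the initial data, whose law is unchanged. It satisfies $\mathbb EZ^2\le\mathrm e^{\theta^2\mathcal I}$. Uniqueness for (2.1) gives $\mathbb E[Z(\xi+\theta)]=\mathbb E\xi$. Hence
$$\theta^2=\big(\mathbb E[(1-Z)\xi]\big)^2\le(\mathrm e^{\theta^2\mathcal I}-1)\,\mathbb E\xi^2 .$$
Letting $\theta\to0$ proves (6.15).

For part 1, take $\ell=\min\{1,t,\sqrt{\varepsilon/p}\}$. Since $\sum_iL_i=N_J\ell$, some $i$ has $L_i\le p\ell$. For this component, $\mathcal I\le C/\ell$.

For part 2, note that $N\ge2$, and take $\ell=\min\{1,t,\log N/(8\lambda p)\}$. By (6.15), it suffices to show that some $L_i$ vanishes with probability at least $1/6$. By Markov's inequality, with probability at least $1/2$ the number $n$ of switches in $[t-\ell,t]$ is at most $\log N/(4p)$. Given such an $n$, the number of components never observed in this interval has mean
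$$\bar n=N(1-p)^{n+1}\ge\tfrac12N\mathrm e^{-2pn}\ge\tfrac12\sqrt N\geq\tfrac12 .$$
A single draw misses two given components with probability at most $(1-p)^2$. The second moment of this number is therefore at most $\bar n+\bar n^2$. By the Cauchy–Schwarz inequality, it is positive with probability at least $\bar n/(1+\bar n)\ge1/3$. ∎

### 6.7 Proof of divergence in expectation

*Proof of Proposition 3.10.* We use the original variables. Since $f$ is linear, $P_t$ depends only on the schedule. Put $\sigma_k=\sqrt{P_{kk}}$ and $a_k=\mathbf 1\{k\in J\}\sigma_k^2/\hat\varepsilon$. For $M=2$, the anomalies lie on a line and never vanish, so $P_{k,k+1}=-\sigma_k\sigma_{k+1}$ at all times. With $u_k=\mathbb Ee_k/\sigma_k$, we obtain
$$\frac d{dt}\log\sigma_k=1+\sigma_k^{-2}-\frac{a_k}2-\frac{a_{k-1}+a_{k+1}}8,\tag{6.16}$$
$$\dot u_k=\Big(-\sigma_k^{-2}-\frac{a_k}2+\frac{a_{k-1}+a_{k+1}}8\Big)u_k+\frac{a_{k-1}u_{k-1}+a_{k+1}u_{k+1}}4.\tag{6.17}$$
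Terms with indices outside $\{1,\dots,N\}$ are omitted. The off-diagonal coefficients in (6.17) are nonnegative and $u_k(0)=1$, so all $u_k$ remain nonnegative.

Let $n=N_x-N_J-2$, and let $T$ be large. In this proof, constants may depend on everything except $T$. Consider the event on which:

- the only switches before $\tau_{n+1}:=T+n+1$ occur at times $\tau_j\in[T+j,T+j+\frac12]$, for $1\le j\le n$;
- none of the components $1,\dots,n+2$ is observed before $\tau_1$;
- during *phase* $j$, that is on $[\tau_j,\tau_{j+1})$, the only one of them observed is $j$.

This event has probability $c\,\mathrm e^{-\lambda T}$. On it, $\sigma_1^2=2\mathrm e^{2t}-1$ until $\tau_1$, and $\sigma_{j+1}^2=2\mathrm e^{2t}-1$ until $\tau_j$. In particular, $u_1(\tau_1)\ge c$. Moreover, all $\sigma_k\le C\mathrm e^T$ up to time $\tau_{n+1}$.

Suppose that $\sigma_j(\tau_j)\ge c\,\mathrm e^{3T/4}$, as is the case for $j=1$. During phase $j$, whose length lies between $1/2$ and $3/2$, the variance $y=\sigma_j^2$ solves $\dot y=2y+2-y^2/\hat\varepsilon$. It therefore stays above $c$ and ends below $C$. By (6.16),
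$$\alpha_j:=\int_{\tau_j}^{\tau_{j+1}}a_j=2\log\sigma_j(\tau_j)+O(1),\qquad\text{so}\qquad\tfrac32T-C\le\alpha_j\le2T+C .$$
Equation (6.16) also gives $\sigma_{j+1}\ge c\,\mathrm e^{T-\alpha_j/8}\ge c\,\mathrm e^{3T/4}$ throughout the phase. By induction, these bounds hold for all $j\le n$.

During phase $j$, (6.17) yields
$$u_j(t)\ge c\,u_j(\tau_j)\exp\Big(-\frac12\int_{\tau_j}^ta_j\Big),\qquad\dot u_{j+1}\ge\Big(\frac{a_j}8-C\Big)u_{j+1}+\frac{a_j}4u_j .$$
Consequently,
$$u_{j+1}(\tau_{j+1})\ge c\,u_j(\tau_j)\int_0^{\alpha_j}\mathrm e^{(\alpha_j-x)/8-x/2}\,dx\ge c\,\mathrm e^{3T/16}u_j(\tau_j).$$
After $n$ phases, $\mathbb E[e_{T+n+1}]_{n+1}\ge c\,\mathrm e^{3nT/16}$ on our event. By Jensen's inequality,
$$\mathbb E_J\mathbb E[e_{T+n+1}]_{n+1}^2\ge c\,\mathrm e^{(3n/8-\lambda)T},$$
and the exponent is positive by hypothesis. ∎
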